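# Nonlinear Subspace Analysis by One Autoregressive Layer Is Unique, Given Irreducibility and Generic Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a nonlinear form of Independent Subspace Analysis (ISA). After an unknown change of basis, the data are split into blocks of unknown sizes. Each block is passed through a diffeomorphism with finitely many parameters, and these parameters are arbitrary smooth functions of the preceding blocks. We give conditions on the source densities under which the resulting independent sources are unique among all irreducible decompositions of this form, up to permutation and a diffeomorphism of each source. Densities are assumed smooth and positive, and the true transformations of blocks of dimension at least two are assumed bi-Lipschitz. For any countable architecture, uniqueness holds almost surely after an arbitrarily small random perturbation of the sources, simultaneously for all such mixings. For algebraic architectures it holds for an explicit class of Gaussian mixtures, which includes every scalar mixture whose variances are not all equal. The results also identify the causal graph of an autoregressive flow.

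Gutch and Theis [6, 7] showed that linear ISA [2] needs no prior knowledge of the group sizes. If the groups cannot be decomposed further, they are determined by the data, apart from a Gaussian part. For unrestricted nonlinear mixing nothing of the kind is true: a triangular map makes any positive density a product, in any basis and any order [10].

Autoregressive flows lie between these two cases. They are triangular, each block is transformed by a member of a parametric family, and the parameters may depend on the earlier blocks in any way. The family may consist of shifts, affine maps, monotone polynomials [12] or neural networks [9].

Identifiability has mostly been studied for the simplest families and with known variables:

- Additive noise is treated in [8, 15, 18], and for known groups of variables in [4].
- Scalar location-scale noise is treated in [11, 13].
- Xi et al. [17] describe the non-identifiable pairs of scalars under general flows by a differential equation, which involves both the mechanisms and the densities.

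With an unknown basis, the closest result is that of Welch et al. [16], who identify scalar additive Gaussian noises up to layers. Kivva et al. [14] identify Gaussian mixture latents under piecewise affine maps.

We treat general smooth finite-parameter families, with unknown basis, order and block sizes. Our genericity conditions concern only the true source densities. They concern neither the dependence on earlier blocks nor the sources of a competing decomposition. The results do not contain the linear theorem, which needs no densities, and they do not cover Gaussian noise.

Section 1 shows what a theorem has to exclude. Section 2 proves uniqueness, and Section 3 applies the proof to extraction and causal discovery.

## 1 Motivation

Non-Gaussianity is not enough. Let $\mathbf X$ have density proportional to $(1+|x|^2)^{-2}$ on $\mathbb R^2$, and let $Y_1,Y_2$ be its coordinates in any orthonormal basis. Then
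$$S_1=Y_1,\qquad S_2=Y_2\big/\sqrt{1+Y_1^2}$$
have joint density proportional to $(1+s_1^2)^{-3/2}(1+s_2^2)^{-2}$. Every basis therefore gives a location-scale decomposition into independent non-Gaussian scalars.

Moreover, no scalar source works for all families at once. Given smooth positive densities $r_1,r_2$ on $\mathbb R$, let $\tau_i$ be the increasing diffeomorphism that carries the standard Gaussian to $r_i$. If $\mathbf X$ is standard Gaussian and $\mathbf W$ is any rotation, the variables $\tau_i((\mathbf{WX})_i)$ are independent with densities $r_i$.

Two kinds of theorem remain possible. We can fix an arbitrary architecture and treat almost all sources, or restrict the architecture and treat explicit sources. We do both.

The idea is a count. Two decompositions force a first-order equation on the density. On an $m\times m$ grid, all unknown functions enter this equation through $O(m)$ numbers, while the true source density is tested at $m^2$ points.

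## 2 Uniqueness of Nonlinear ISA

Throughout, smooth means $C^\infty$, and all densities are smooth and strictly positive. The sign $\propto$ denotes equality up to a constant factor.

### 2.1 The Linear Model

In linear ISA one seeks an invertible $\mathbf W$ such that $\mathbf{WX}$ consists of independent blocks that admit no further linear splitting. With finite covariance and no Gaussian component, the blocks are unique up to order and linear maps within each block [6]. For scalar blocks this is the identifiability of ICA [3].

### 2.2 The Flow Model

A *transformer* of dimension $d$ is a smooth map $\tau:\mathbb R^d\times\Theta\to\mathbb R^d$, with $\Theta\subset\mathbb R^q$ open, such that every $\tau(\cdot\,;\theta)$ is a diffeomorphism of $\mathbb R^d$. It is called

- *moderate* if $d=1$ or every $\tau(\cdot\,;\theta)$ is bi-Lipschitz, with constants that may depend on $\theta$;
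- *algebraic* if it is a Nash map, that is, real analytic with semialgebraic graph.

The invertible affine maps of $\mathbb R^d$ form a moderate algebraic transformer. So do the scalar polynomials of a fixed odd degree with positive derivative. An *architecture* $\mathcal T$ is a set of transformers that contains the identity of every $\mathbb R^d$.

**Definition 1.** A *decomposition* of $\mathbf X$ consists of affine coordinates $\mathbf{WX}+\mathbf b=(\mathbf Y_1,\dots,\mathbf Y_k)$, transformers $\tau_i\in\mathcal T$ and smooth maps $\theta_i$ such that the *sources*
$$\mathbf S_i=\tau_i\big(\mathbf Y_i;\ \theta_i(\mathbf Y_1,\dots,\mathbf Y_{i-1})\big),\qquad i=1,\dots,k,$$
are mutually independent, with densities $r_i$.

Block $i$ is *irreducible* if, for every value of the preceding blocks, the conditional law of $\mathbf Y_i$ has no decomposition with more than one block. A decomposition is irreducible if all its blocks are.

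Scalar blocks are always irreducible. If all transformers are affine, block $i$ is irreducible exactly when $\mathbf S_i$ cannot be decomposed further.

**Definition 2.** An irreducible decomposition is *unique* if every irreducible decomposition $\mathbf S'_1,\dots,\mathbf S'_{k'}$ of the same $\mathbf X$ has $k'=k$ and
$$\mathbf S_i=\chi_i(\mathbf S'_{\pi(i)})$$
for a permutation $\pi$ and diffeomorphisms $\chi_i$.

In the results below, $\chi_i$ is affine whenever the two transformers involved are affine.

### 2.3 Uniqueness for Generic Sources

Let $r^0$ be a density on $\mathbb R^d$, and let $\varepsilon_\nu>0$, $\nu\in\mathbb N^d$, be summable. A *random perturbation* of $r^0$ is the density
$$r(u)\ \propto\ r^0(u)\exp\Big(\sum_\nu\omega_\nu\prod_{h=1}^d(\tanh u_h)^{\nu_h}\Big),\tag{1}$$
where the $\omega_\nu$ are independent and uniform on $[-\varepsilon_\nu,\varepsilon_\nu]$. Taking $\sum\varepsilon_\nu$ small makes $r/r^0$ uniformly close to $1$.

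**Theorem 1.** *Let $\mathcal T$ be countable, and let $r_1,\dots,r_k$ be random perturbations of given densities. With probability one, every decomposition of any random vector that has moderate transformers and these source densities is irreducible and unique.*

The exceptional event does not depend on $\mathbf W$ or on the $\theta_i$. These may be chosen after the sources have been drawn.

For the proof we describe a single block without coordinates. Let $V$ be a finite-dimensional real vector space. A function on $V$ is *$K$-invariant* if it is constant on each coset of the subspace $K$.

Consider a subspace $K$ of dimension $d\ge1$, a density $r$ on $\mathbb R^d$, and a map
$$N(x)=\tau(y(x);\theta(x)).$$
Here $\tau\in\mathcal T$, the map $y:V\to\mathbb R^d$ is affine and bijective on each coset of $K$, and $\theta$ is smooth and $K$-invariant. Then $x\mapsto(x+K,N(x))$ is a diffeomorphism onto $V/K\times\mathbb R^d$. Define the *kernel*
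$$\kappa=r(N)\,|\det\partial_y\tau|\ \propto\ r(N)\,\big|\det DN|_K\big|.$$

We call $(K,N,r)$ a *last block* of a density $p$ if $p/\kappa$ is $K$-invariant. For $\mathbf X$ with density $p$, this says that $N(\mathbf X)$ has density $r$ and is independent of $\mathbf X+K$. In that case $\kappa$ is a constant multiple of the conditional density along $K$.

For a decomposition, let $K_i$ be the subspace of directions along which $\mathbf Y_1,\dots,\mathbf Y_i$ are constant. Write $\mathbf S_i=N_i(\mathbf X)$ and $\kappa_i=r_i(N_i)|\det\partial_y\tau_i|$. The requirement on the sources is equivalent to $p\propto\kappa_1\cdots\kappa_k$. It implies that $(K_{k-1},N_k,r_k)$ is a last block and that
$$\kappa_1\cdots\kappa_i(x)\ \propto\ \int_{K_i}p(x+\xi)\,d\xi.\tag{2}$$

**Definition 3.** A density $r$ is *rigid* for $\mathcal T$ if the following holds. Whenever $(K,N,r)$ and $(L,N',r')$ are last blocks of the same density, at each point $DN$ vanishes on $L$ or on $\ker DN'$.

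Theorem 1 reduces to the next lemma, together with the rigidity of (1).

**Lemma 1.** *Suppose that blocks $i_0,\dots,k$ of a decomposition have moderate transformers and rigid source densities. Then these blocks are irreducible. For every irreducible decomposition of the same vector, there is an injection $\pi$ on $\{i_0,\dots,k\}$ such that*
$$\kappa_i\propto\kappa'_{\pi(i)},\qquad N_i=\chi_i\circ N'_{\pi(i)},$$
*where each $\chi_i$ is a diffeomorphism.*

If $i_0=1$, counting dimensions shows that $\pi$ is a bijection, so the decomposition is unique. To prove Lemma 1 we first make the alternative in Definition 3 global.

**Lemma 2.** *Let $(K,N,r)$ and $(L,N',r')$ be last blocks of $p$. Suppose that $r$ is rigid and the transformer of $N$ is moderate. Then either $N$ is $L$-invariant, or $K\subset L$ and $N=\chi\circ N'$ for a smooth map $\chi$.*

*Proof.* The spaces $\ker DN'(x)$ form a continuous field of complements of $L$. Let $\Omega$ be the open set where $DN|_L\ne0$. On $\Omega$, and hence on its closure, $DN$ vanishes on $\ker DN'$. Since $DN$ is never zero, $DN|_L\neq0$ on that closure. Thus $\Omega$ is empty or all of $V$. If it is empty, $N$ is $L$-invariant.

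Suppose that $\Omega=V$. The level sets of $N'$ are diffeomorphic to $V/L$ and so are connected. Hence $N=\chi\circ N'$. For $\mathbf X$ with density $p$, the vector $\mathbf S=N(\mathbf X)$ is therefore independent of $\mathbf X+L$. It is also independent of $\mathbf w=\mathbf X+K$.

Assume that $K\not\subset L$, and take a linear functional $\lambda$ that vanishes on $L$ but not on $K$. We can write $\lambda(\mathbf X)=h(\mathbf S,\mathbf w)$, where
$$h(u,w)=\lambda_0\big(\tau^{-1}(u;\theta(w))\big)+\lambda_1(w)$$
and $\lambda_0$ is a nonzero linear functional. The two independence statements give, for almost every $u$,
$$P\big(|h(u,\mathbf w)|\le1\big)=P\big(|\lambda(\mathbf X)|\le1\big)>0.\tag{3}$$

For fixed $w$, the set $\{u:|h(u,w)|\le1\}$ is the image of a slab under $\tau(\cdot\,;\theta(w))$. Since $\tau$ is moderate, this set meets the ball of radius $\rho$ about the origin in volume $O(\rho^{d-1})$. Average (3) over that ball and let $\rho\to\infty$. The left side tends to zero by dominated convergence, a contradiction. $\square$

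*Proof of Lemma 1.*

**Irreducibility.** For $i\ge i_0$, a conditional density of $\mathbf Y_i$ has the last block $(\mathbb R^d,\tau_i(\cdot\,;\theta),r_i)$. A decomposition of it with several blocks would give another last block with $0\ne L\ne\mathbb R^d$. Both alternatives of Lemma 2 are then impossible.

**Matching the last block.** Let $L_0\supset\dots\supset L_{k'}=0$ be the subspaces of the competing decomposition, and put $K=K_{k-1}$. Let $j$ be the least index for which $N_k$ is $L_j$-invariant. Then $j\ge1$, $K\cap L_j=0$, and $\kappa_k$ is $L_j$-invariant. For $i\ge j$, formula (2) gives
$$\frac{\kappa'_1\cdots\kappa'_i}{\kappa_k}(x)\ \propto\ \int_{L_i}\frac p{\kappa_k}(x+\zeta)\,d\zeta.\tag{4}$$
The right side is $K$-invariant. Taking ratios, we see that $\kappa'_i$ is $K$-invariant for $i>j$.

Choose a complement $U$ of $L_j$ containing $K$, and put $L=L_{j-1}\cap U$. By (4), the density on $U$ proportional to $\kappa'_1\cdots\kappa'_j$ has the two last blocks $(K,N_k,r_k)$ and $(L,N'_j,r'_j)$. Since $L_{j-1}=L\oplus L_j$ and $j$ is minimal, $N_k|_U$ is not $L$-invariant. Lemma 2 gives $K\subset L$.

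On each coset of $L$, the conditional density of $\mathbf Y'_j$ is thus $\kappa_k$ times a $K$-invariant function. If $K\ne L$, it has a decomposition with two blocks: coordinates on $L/K$ with the identity transformer, followed by $N_k$. Irreducibility excludes this. Hence
$$L_{j-1}=K\oplus L_j,\qquad \kappa'_j\propto\kappa_k.$$
The second relation holds on $U$ because both kernels describe the conditional density along $K$. It extends to $V$ by $L_j$-invariance. The first relation shows that $\kappa'_i$ is $K$-invariant for $i<j$ as well.

**Removing the matched blocks.** Choose a complement $V'$ of $K$ containing $L_j$. Then $L_{j-1}\cap V'=L_j$, so on $V'$ the block $\mathbf Y'_j$ is an affine function of its predecessors. The competing blocks other than $j$ therefore restrict to a decomposition of the density on $V'$ proportional to
$$\prod_{i\ne j}\kappa'_i\ \propto\ \prod_{i<k}\kappa_i.$$
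Its conditional laws are among the original ones, so it is irreducible. The first $k-1$ true blocks restrict to another decomposition of the same density.

Set $\pi(k)=j$ and $C_k=K$, and repeat the argument on $V'$ down to $i_0$. For each $i\ge i_0$ we obtain a subspace
$$C_i\subset K_{i-1}\cap L_{\pi(i)-1}$$
on whose cosets both $\mathbf Y_i$ and $\mathbf Y'_{\pi(i)}$ are bijective. We also obtain $\kappa_i\propto\kappa'_{\pi(i)}$. At each step this relation extends from $V'$ to $V$, because the remaining kernels are $K$-invariant.

**Matching the sources.** Let $\gamma$ be any density on $V/C_i$. Both $(C_i,N_i,r_i)$ and $(C_i,N'_{\pi(i)},r'_{\pi(i)})$ are last blocks of the density proportional to $\kappa_i(x)\gamma(x+C_i)$. Since $N_i$ is not $C_i$-invariant, Lemma 2 gives $N_i=\chi_i\circ N'_{\pi(i)}$.

Restricting to one coset shows that $\chi_i$ is the composition of an inverse transformer, an affine bijection and a transformer, with fixed parameters. So $\chi_i$ is a diffeomorphism, and it is affine if both transformers are. $\square$

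It remains to prove rigidity. We use the continuity equation, which Xi et al. [17] applied to pairs of scalar variables. What matters here is how its unknown coefficients depend on the point.

**Lemma 3.** *For each pair of transformers $\tau,\tau'$ there are smooth functions $F$ and $f$ of finitely many variables $(y,y',\alpha,\beta)$, with values in $\mathbb R^d$ and $\mathbb R$, that have the following property.*

*Let $(K,N,r)$ and $(L,N',r')$ be last blocks of $p$, with $N=\tau(y;\theta)$ and $N'=\tau'(y';\theta')$, and let $Z_0\in\ker DN'(x_0)$. Then there are a $K$-invariant map $\alpha$, which has $\theta$ among its coordinates, and an $L$-invariant map $\beta$ such that*
$$\nabla\log r(N)\cdot F(y,y',\alpha,\beta)=f(y,y',\alpha,\beta)\quad\text{on }V,\tag{5}$$
*and $F=DN(x_0)Z_0$ at $x_0$. If $\tau$ and $\tau'$ are algebraic, then $F$ and $f$ are Nash.*

*Proof.* Write $Dy'$ for the linear part of $y'$, and let $E:\mathbb R^{d'}\to L$ be the inverse of $Dy'|_L$. Choose $v\in Z_0+L$ with $Dy'\,v=0$. Put
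$$\eta=\partial_v\theta',\qquad g(y',\theta',\eta)=-(\partial_{y'}\tau')^{-1}(\partial_{\theta'}\tau')\,\eta,\qquad Z=v+Eg.$$
Then $DN'\,Z=0$ everywhere and $Z(x_0)=Z_0$.

In the coordinates $(x+L,N')$, the field $Z$ is the constant field $(v+L,0)$, and the density is proportional to $(p/\kappa')\,r'$. Hence
$$\frac{\operatorname{div}(pZ)}p=c,\qquad c:=\partial_v\log(p/\kappa').\tag{6}$$
The map $\beta=(\theta',\eta,c)$ is $L$-invariant. Because $Eg$ takes values in $L$, only derivatives along $L$ contribute to its divergence. Thus $\operatorname{div}Z=\operatorname{div}_{y'}g$.

Now put $z=\log(p/\kappa)$ and $\Delta(y;\theta)=\log|\det\partial_y\tau|$, so that $\log p=\log r(N)+\Delta+z$. The derivatives of $(y,\theta,z)$ along $Z$ are
$$(\dot y,\dot\theta,\dot z)=M\binom1g,\qquad M=D(y,\theta,z)\,(v\ \ E).$$
The matrix $M$ has size $(d+q+1)\times(d'+1)$. It is $K$-invariant, because $y$ is affine and $\theta,z$ are $K$-invariant. Set $\alpha=(\theta,M)$ and
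$$F=\partial_y\tau\,\dot y+\partial_\theta\tau\,\dot\theta,\qquad f=c-\operatorname{div}_{y'}g-\dot z-\partial_y\Delta\,\dot y-\partial_\theta\Delta\,\dot\theta.$$
Then $F=DN\,Z$, and (6) becomes (5). Both functions are rational in $\alpha,\beta$ and the derivatives of $\tau,\tau'$, which proves the last assertion. $\square$

The competing source density $r'$ does not occur in (5). This is why nothing has to be assumed about it.

**Lemma 4.** *If $\mathcal T$ is countable, the density (1) is almost surely rigid.*

*Proof.* It suffices to consider one pair $\tau,\tau'$. Put
$$e=2(d+d')+\dim\alpha+\dim\beta,\qquad m=e+1.$$
A *grid* is a family of $m^2$ arguments
$$(y_a+\tilde y_b,\ y'_a+\tilde y'_b,\ \alpha_b,\ \beta_a),\qquad 1\le a,b\le m,$$
at which $F\ne0$, and for which the points $u_{ab}=\tau(y_a+\tilde y_b;\theta_b)$ are distinct. Grids are parametrized by an open set $\mathcal O\subset\mathbb R^{em}$.

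Suppose that rigidity fails at $x_0$. Then $DN(x_0)\zeta\ne0$ for some $\zeta\in L$, and Lemma 3 gives (5) with $F\ne0$ near $x_0$. Choose small $t_1,\dots,t_m$ such that the points $N(x_0+t_b\zeta)$ are distinct. Then choose distinct vectors $\xi_1,\dots,\xi_m\in K$ and put
$$x_{ab}=x_0+\xi_a+t_b\zeta.$$
Since $N$ is injective on cosets of $K$, all $N(x_{ab})$ are distinct if the $\xi_a$ are small enough. Moreover, $\alpha(x_{ab})$ depends only on $b$, and $\beta(x_{ab})$ only on $a$. We have found a grid on which
$$\nabla\log r(u_{ab})\cdot F_{ab}=f_{ab}\qquad\text{for all }a,b.\tag{7}$$

The set of $\omega$ for which some grid satisfies (7) is a projection of a $\sigma$-compact set, and hence is measurable. We show that it is null. Fix the coefficients $\omega_\nu$ with $|\nu|>2m^2-1$, and let $P$ be the number of remaining ones.

The equations (7) are affine in these $P$ coefficients, and their linear part has rank $m^2$. To see this, put $z=(\tanh u_h)_h$, and let $z_{ab}$ be its value at $u_{ab}$. For linear $\ell$, the polynomial
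$$\ell(z-z_{ab})\prod_{(a',b')\ne(a,b)}|z-z_{a'b'}|^2$$
has degree at most $2m^2-1$. Its gradient can be prescribed at $z_{ab}$, and it vanishes at the other grid points.

The solutions of (7) in $\mathcal O\times\mathbb R^P$ therefore form a smooth manifold of dimension $em+P-m^2<P$, or the empty set. Its projection to $\mathbb R^P$ has Lebesgue measure zero. Fubini's theorem completes the argument. $\square$

Lemmas 1 and 4 prove Theorem 1. The last dimension count is the standard one from transversality theory [5], and the induction in Lemma 1 follows the pattern of the Jordan–Hölder theorem.

For finite $\mathcal T$, the proof also works with the series (1) truncated at degree $2m^2-1$, where $m$ is maximal over all pairs. Almost every member of that finite-dimensional exponential family is then rigid.

### 2.4 Dealing with Gaussian Mixtures

Theorem 1 does not tell us whether a given density is rigid. For algebraic transformers we can give an explicit class.

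**Definition 4.** Let $r$ be a mixture, with positive weights, of $J$ distinct Gaussians $\mathcal N(\mu_j,\Sigma_j)$ on $\mathbb R^d$. For $d=1$, call $r$ *nondegenerate* if the variances are not all equal. For $d\ge2$, call it nondegenerate if

1. $J\ge2d$;
2. $\Sigma_i-\Sigma_j$ is invertible for all $i\ne j$;
3. any $d$ vectors $\Sigma_i^{-1}\mu_i-\Sigma_j^{-1}\mu_j$ whose index pairs form a forest are linearly independent.

For $J\geq 2d$, these conditions exclude only a proper algebraic set of means and covariances. The positive weights are unrestricted.

**Theorem 2.** *Let $\mathcal T$ be any architecture of algebraic transformers, possibly all of them. Every decomposition with moderate transformers whose sources are nondegenerate Gaussian mixtures is irreducible and unique.*

By Lemma 1, it is enough to prove the following.

**Lemma 5.** *A nondegenerate Gaussian mixture is rigid for every architecture of algebraic transformers.*

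We use the functional Lindemann–Weierstrass theorem, a consequence of Ax [1]:

> If $g_1,\dots,g_D$ are Nash functions of $\xi\in\mathbb R^d$ that vanish at $0$ and are linearly independent over $\mathbb Q$, then the functions $\xi_1,\dots,\xi_d,e^{g_1},\dots,e^{g_D}$ are algebraically independent over $\mathbb R$.

*Proof.* Write $r=\sum_je^{\varphi_j}$ with quadratic $\varphi_j$. Put $\varphi_{ij}=\varphi_i-\varphi_j$ and $r_C=\sum_{j\in C}e^{\varphi_j}$.

**General position.** Almost every $u\in\mathbb R^d$ has the following two properties.

(a) For $d\ge2$, the gradients $\nabla\varphi_{ij}(u)$ along any forest with $d$ edges are linearly independent. For $d=1$, $\varphi'_{ij}(u)\ne0$ for all $i\ne j$.

(b) For any disjoint nonempty index sets $C_0,\dots,C_d$, the vectors $\nabla\log(r_{C_h}/r_{C_0})(u)$, $1\le h\le d$, are linearly independent.

The determinants involved are analytic, so it suffices to show that none vanishes identically. For $d=1$, this follows from the linear independence of distinct Gaussians. For $d\ge2$, property (a) holds at $u=0$.

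For (b) with $d\ge2$, take a ray $u=\rho u_*$ on which the quadratic part of every $\varphi_{ij}$, $i\ne j$, is nonzero. In each set $C$ one index $j(C)$ dominates, and for some $\delta>0$
$$\nabla\log r_C(\rho u_*)=\nabla\varphi_{j(C)}(\rho u_*)+O(\rho e^{-\delta\rho^2}).$$
The determinant in (b) thus differs by $o(1)$ from a forest determinant. The latter is a polynomial in $\rho$ that is nonzero at $\rho=0$. This proves (b).

**Choice of parallel slices.** Suppose that rigidity fails. By Lemma 3 we have (5), a vector $\zeta\in L$, a ball $B\subset K$ and an open interval $I$ such that
$$F\ne0,\qquad DN\,\zeta\ne0\qquad\text{at }x_0+\xi+t\zeta\quad(\xi\in B,\ t\in I).\tag{8}$$
For each $t$, the map $N_t(\xi)=N(x_0+\xi+t\zeta)$ is a Nash diffeomorphism $K\to\mathbb R^d$. Define functions on $K$ by
$$g^t_{ij}=\varphi_{ij}\circ N_t-\varphi_{ij}(N_t(0)).$$

After shrinking $I$ finitely many times, each map $t\mapsto g^t_{ij}$ is either constant on $I$ or constant on no subinterval. Write $i\sim j$ in the first case. This is an equivalence relation. If $i\not\sim j$, then for every function $g$ the set $\{t\in I:g^t_{ij}=g\}$ is closed in $I$ and nowhere dense.

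Let $s=\dim\beta$. By Baire's theorem, we can successively choose $t_0,\dots,t_{s+1}\in I$ such that, for $b\ge1$,
$$g^{t_b}_{ij}\in\Gamma_{b-1}\iff i\sim j.\tag{9}$$
Here $\Gamma_b$ is the countable $\mathbb Q$-space spanned by all $g^{t_c}_{ij}$ with $c\le b$. Choose nested bases of these spaces.

**Splitting the equation.** Fix coordinates on $K$. Let $\mathbb F\subset\mathbb R$ be a countable field that contains

- the coefficients needed to define $\tau$, $F$, $f$ and the $\varphi_j$;
- the coefficients of $y$ and $y'$, and the value of $\alpha$, on each slice $x_0+K+t_b\zeta$;
- the numbers $\exp\varphi_{ij}(N_{t_b}(0))$.

By the quoted theorem, for almost every $\xi\in B$ its coordinates and the numbers $e^{g(\xi)}$, with $g$ in the basis of $\Gamma_{s+1}$, are algebraically independent over $\mathbb F$. Indeed, there are only countably many polynomial relations, and each holds on a null set. Fix such a $\xi$ for which all the points $N_{t_b}(\xi)$ satisfy (a) and (b).

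Let $\mathbb E_b$ be the algebraic closure of $\mathbb F(\xi,\,e^{g(\xi)}:g\in\Gamma_b)$. The tuple $\beta\in\mathbb R^s$ is the same at all points $x_0+\xi+t\zeta$. Its transcendence degree over $\mathbb E_b$ lies between $0$ and $s$, and does not increase with $b$. So for some $b\in\{1,\dots,s+1\}$, it is the same over $\mathbb E_{b-1}$ and over $\mathbb E_b$.

Let $w_1,\dots,w_h$ be the numbers $e^{g(\xi)}$ for the basis elements added at step $b$. They are algebraically independent over $\mathbb E_{b-1}$. By additivity of transcendence degrees, they remain so over $\mathbb E_{b-1}(\beta)$.

At the point $x_0+\xi+t_b\zeta$, with $u=N_{t_b}(\xi)$, equation (5) reads
$$\sum_je^{\varphi_{j1}(u)}\big(\nabla\varphi_j(u)\cdot F-f\big)=0.$$
The brackets are algebraic over $\mathbb F(\xi,\beta)$. Each exponential is an element of $\mathbb E_{b-1}$ times a monomial in $w_1,\dots,w_h$ with rational exponents. By (9), indices $i$ and $j$ have the same monomial exactly when $i\sim j$. Distinct monomials are linearly independent over the algebraic closure of $\mathbb E_{b-1}(\beta)$. The sum therefore vanishes on each class separately:
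$$\nabla\log r_C(u)\cdot F=f\qquad\text{for every class }C.\tag{10}$$

**Counting the classes.** Let $i\sim j$, with $\Sigma_i-\Sigma_j$ invertible. Then $\varphi_{ij}$ has exactly one critical point. The functions $\varphi_{ij}\circ N_t$, $t\in I$, differ by constants and have the same critical value, so they are equal. Differentiating in $t$ gives
$$\nabla\varphi_{ij}(u)\cdot DN\,\zeta=0.\tag{11}$$

For $d=1$, properties (a), (8) and (11) show that components with different variances lie in different classes. Hence there are at least two classes.

For $d\ge2$, the same three facts show that a spanning forest of the classes has at most $d-1$ edges. Hence there are at least $J-d+1\ge d+1$ classes.

In both cases, (10) and (b) force $F=0$. This contradicts (8). $\square$

## 3 Subspace Extraction and Causal Graphs

Gutch and Theis [6] also ask for single components in place of a full decomposition. Lemma 1 gives a nonlinear answer, since it places no condition on the blocks before $i_0$.

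**Theorem 3.** *Let $\mathbf X$ have a decomposition whose blocks $i_0,\dots,k$ have moderate transformers. Suppose that either*

- *$\mathcal T$ is countable and these source densities are random perturbations, or*
- *$\mathcal T$ is algebraic and they are nondegenerate Gaussian mixtures.*

*Then each of $\mathbf S_{i_0},\dots,\mathbf S_k$ occurs, up to a diffeomorphism, in every irreducible decomposition of $\mathbf X$. In the first case this holds almost surely, simultaneously for all such $\mathbf X$.*

*Proof.* Combine Lemma 1 with Lemma 4 or Lemma 5. $\square$

The earlier blocks may thus have any smooth positive joint density, Gaussian or not.

Now suppose that the blocks are the observed scalar coordinates, in an unknown order. The decomposition is then a causal autoregressive flow, in the sense of [13] but with general transformers. The *parents* of a variable are the predecessors on which its conditional density depends.

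**Corollary 1.** *Suppose that in such a flow all sources after the first satisfy one of the two hypotheses of Theorem 3. Then every flow over $\mathcal T$ in the same coordinates and with the same joint law has the same parents and conditional densities, whatever its order and its sources. Under the first hypothesis this holds almost surely.*

*Proof.* Scalar blocks are irreducible and their transformers are moderate, so Lemma 1 applies with $i_0=2$. In its proof all complements can be chosen to be coordinate subspaces. Each $C_i$ is then a coordinate axis, so matched blocks belong to the same variable. Their kernels are proportional conditional densities, and hence are equal. The one remaining pair of kernels agrees because both products equal $p$. $\square$

## 4 Conclusion

Irreducibility continues to give a well-defined subspace analysis when the linear demixing is followed by an autoregressive layer. For moderate transformers, the condition that takes the place of non-Gaussianity concerns the individual source densities alone. It holds almost surely for each countable architecture, and it holds for nondegenerate Gaussian mixtures under all algebraic architectures. Section 1 shows that some condition beyond non-Gaussianity is needed, and that it must depend on the architecture.

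We have not classified the non-rigid densities. In particular, Theorem 2 leaves Gaussian mixtures with a common covariance undecided. The grid argument uses the fact that translations along $K$ and $L$ commute, so it does not cover stacks of several nonlinear layers. All statements concern exact distributions, and estimation from finite samples is not addressed.

## References

1. Ax, J.: On Schanuel's conjectures. *Annals of Mathematics* 93, 252–268 (1971)
2. Cardoso, J.F.: Multidimensional independent component analysis. In: *Proc. ICASSP* (1998)
3. Comon, P.: Independent component analysis, a new concept? *Signal Processing* 36, 287–314 (1994)
4. Göbler, K., Windisch, T., Drton, M.: Nonlinear causal discovery for grouped data. In: *Proc. UAI* (2025). arXiv:2506.05120
5. Golubitsky, M., Guillemin, V.: *Stable Mappings and Their Singularities*. Springer (1973)
6. Gutch, H.W., Theis, F.J.: Independent subspace analysis is unique, given irreducibility. In: *Proc. ICA 2007*. LNCS, vol. 4666. Springer (2007)
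7. Gutch, H.W., Theis, F.J.: Uniqueness of linear factorizations into independent subspaces. *Journal of Multivariate Analysis* 112, 48–62 (2012)
8.–18. continue below.

8. Hoyer, P.O., Janzing, D., Mooij, J.M., Peters, J., Schölkopf, B.: Nonlinear causal discovery with additive noise models. In: *Proc. NIPS 2008* (2009)
9. Huang, C.W., Krueger, D., Lacoste, A., Courville, A.: Neural autoregressive flows. In: *Proc. ICML* (2018)
10. Hyvärinen, A., Pajunen, P.: Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks* 12, 429–439 (1999)
11. Immer, A., Schultheiss, C., Vogt, J.E., Schölkopf, B., Bühlmann, P., Marx, A.: On the identifiability and estimation of causal location-scale noise models. In: *Proc. ICML* (2023). arXiv:2210.09054
12. Jaini, P., Selby, K.A., Yu, Y.: Sum-of-squares polynomial flow. In: *Proc. ICML* (2019)
13. Khemakhem, I., Monti, R., Leech, R., Hyvärinen, A.: Causal autoregressive flows. In: *Proc. AISTATS* (2021)
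14. Kivva, B., Rajendran, G., Ravikumar, P., Aragam, B.: Identifiability of deep generative models without auxiliary information. In: *Proc. NeurIPS* (2022). arXiv:2206.10044
15. Peters, J., Mooij, J.M., Janzing, D., Schölkopf, B.: Causal discovery with continuous additive noise models. *Journal of Machine Learning Research* 15, 2009–2053 (2014)
16. Welch, R., Zhang, J., Uhler, C.: Identifiability guarantees for causal disentanglement from purely observational data. In: *Proc. NeurIPS* (2024). arXiv:2410.23620
17. Xi, J., Dance, H., Orbanz, P., Bloem-Reddy, B.: Distinguishing cause from effect with causal velocity models. arXiv:2502.05122 (2025)
18. Zhang, K., Hyvärinen, A.: On the identifiability of the post-nonlinear causal model. In: *Proc. UAI* (2009). arXiv:1205.2599
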